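# A SHORT PROOF OF THE GEOMETRIC ERGODICITY THEOREM FOR THE RANDOM SCAN METROPOLIS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort, Moulines, Roberts and Rosenthal proved that the random scan Metropolis algorithm on $\mathbb R^d$ is $V$-uniformly ergodic, with $V=p^{-s}$ for an explicit range of $s$. Their assumptions are that the target density $p$ is positive and continuous, that the proposal densities are symmetric and bounded below near zero, and that $p$ decays faster than exponentially along a suitable coordinate. We give a short, self-contained proof of this theorem, with the same range of $s$. The drift inequality follows from one application of Fatou's lemma, with no analysis of acceptance and rejection regions. The argument also yields their theorem for exponential tails, under a one-sided tail condition and a weaker lower bound on the size of the proposals.

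**Keywords:** Markov chain Monte Carlo; Metropolis-within-Gibbs; drift condition; geometric ergodicity.

**AMS subject classification:** 65C05, 60J05.

## 1. Introduction

A common way to run Markov chain Monte Carlo for a distribution $\pi$ on $\mathbb R^d$ is to move one coordinate at a time. The random scan Metropolis (RSM) algorithm picks a coordinate uniformly and applies a symmetric random walk Metropolis step to it. One would like to read off from the tails of $\pi$ whether this hybrid sampler converges geometrically fast.

For the full-dimensional Metropolis algorithm, this question was studied by Roberts and Tweedie (1996) and Jarner and Hansen (2000), with a negative power of the target density as drift function. Roberts and Rosenthal (1998) treated the RSM under a curvature condition on the contours of the density. Fort, Moulines, Roberts and Rosenthal (2003), hereafter FMRR, showed that a condition on density ratios along the axes suffices. Their setting was later used for adaptive samplers by Łatuszyński, Roberts and Rosenthal (2013).

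The original proof of the main result of FMRR (Theorem 4; we use the preprint numbering) is the only one we know of. It splits the integral for one coordinate according to the size of the increment and to whether rejection is possible. It then identifies the limits of the moving acceptance and rejection regions, passes to the limit in each piece, and adds the other coordinates. Finally, it quotes a small set lemma and the general ergodic theorems of Meyn and Tweedie (1993).

We keep the drift function and the subsequence extraction of FMRR, but remove the decomposition. The gap between the drift ratio and its universal upper bound is the expectation of one nonnegative function of the Metropolis ratio. By Fatou's lemma, we only need the limits of this function at $0$ and $\infty$. This is Step 1 of the proof of Theorem 3, and it replaces the whole computation in FMRR.

The rest of Section 2 replaces the results that FMRR quote by short direct arguments. In particular, we show that the tail assumption forces the density to decay exponentially. The drift function then has bounded sublevel sets, so an elementary contraction argument due to Cañizo and Mischler (2021), who simplified Hairer and Mattingly (2011), finishes the proof. No renewal theory or discussion of periodicity is needed.

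Write $e_1,\dots,e_d$ for the standard basis, $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The standing assumptions are those of FMRR.

**(A1)** The probability measure $\pi$ has a positive continuous Lebesgue density $p$ on $\mathbb R^d$.

**(A2)** The increment densities $q_1,\dots,q_d$ on $\mathbb R$ are symmetric, and there are $\eta,h>0$ such that $q_i(y)\ge\eta$ for all $i$ and $|y|\le 2h$.

The proposed increment is $Z:=Ye_I$, where $I$ is uniform on $\{1,\dots,d\}$ and, given $I=i$, $Y$ has density $q_i$. With $\rho(x,z):=p(x+z)/p(x)$, the RSM kernel acts on bounded or nonnegative Borel functions by

$$
Pf(x)=f(x)+\mathbb E\Big[\big(1\wedge\rho(x,Z)\big)\big(f(x+Z)-f(x)\big)\Big]. \tag{1}
$$

It leaves $\pi$ invariant. Indeed, for bounded $f$,

$$
\pi(Pf-f)=\mathbb E\int \big(p(x)\wedge p(x+Z)\big)\big(f(x+Z)-f(x)\big)\,dx=0,
$$

since the measure-preserving substitution $(x,Z)\mapsto(x+Z,-Z)$ changes the sign of the integrand.

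## 2. Geometric ergodicity for tails lighter than exponential

### 2.1. Preliminaries and the tail assumption

For a signed measure $\sigma$ and a positive function $V$, put $\|\sigma\|_V:=\int V\,d|\sigma|$. Thus $\|\sigma\|_1$ is the total variation norm.

A set $C$ is *small* if $P^m(x,\cdot)\ge\varepsilon\nu$ for all $x\in C$, for some $m\ge1$, $\varepsilon\in(0,1]$ and probability measure $\nu$. The kernel is *$\phi$-irreducible*, for a nonzero measure $\phi$, if every set of positive $\phi$-measure is reached with positive probability from every point. Given $V$ with $\inf V>0$, the kernel is *$V$-uniformly ergodic* if it is $\phi$-irreducible, $\pi(V)<\infty$, and there are $R<\infty$ and $\gamma\in(0,1)$ such that

$$
\|P^n(x,\cdot)-\pi\|_V\le R\gamma^nV(x),\qquad x\in\mathbb R^d,\ n\ge1. \tag{2}
$$

The customary normalisation $V\ge1$ is obtained by multiplying $V$ by a constant.

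The first proposition is known (Roberts and Rosenthal (1998), Lemma 4).

**Proposition 1.** *Under (A1) and (A2), bounded Borel sets are small and $P$ is $\phi$-irreducible.*

*Proof.* Let $K_k:=[-kh,kh]^d$, and let $\phi$ be Lebesgue measure restricted to $K_1$. Fix $n\geq1$ and put $a:=\min_{K_n}p/\max_{K_n}p$. Changing the coordinates in the order $1,\dots,d$ leads from $x\in K_n$ to $z\in K_n$ through points of $K_n$, and each such move is accepted with probability at least $a$. Hence, with $c:=(a\eta/d)^d$,

$$
P^d(x,dz)\ge c\,\mathbf 1\{z\in K_n,\ |z-x|_\infty\le2h\}\,dz,\qquad x\in K_n.
$$

This gives $P^d(x,K_k)\ge ch^d$ for $x\in K_{k+1}$ and $1\le k<n$, and $P^d(x,\cdot)\ge c\phi$ for $x\in K_1$. Therefore $P^{nd}(x,\cdot)\ge(ch^d)^{n-1}c\phi$ on $K_n$. Since $n$ is arbitrary, both claims follow. □

The tail assumption of FMRR is the following.

**(A3)** There are $0\le\delta<\Delta\le\infty$ such that $\xi:=\min_i\int_\delta^\Delta q_i(y)\,dy>0$, and every sequence tending to infinity in $\mathbb R^d$ has a subsequence $(x^j)$ for which, for some $i$ and all $y\in(\delta,\Delta)$,

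$$
\frac{p(x^j)}{p(x^j-\operatorname{sign}(x^j_i)\,ye_i)}\to0,\qquad
\frac{p(x^j+\operatorname{sign}(x^j_i)\,ye_i)}{p(x^j)}\to0. \tag{3}
$$

We take $\operatorname{sign}(0)=1$; this choice plays no role. FMRR also impose (3) at the endpoints of the interval, which we do not need.

Under (A3) there are $y>0$, $\theta\in(0,1)$ and $M\in(0,\infty)$ such that

$$
p(x)\le\theta\,\max_i\,p\big(x-\operatorname{sign}(x_i)\,ye_i\big)\qquad\text{whenever } |x|>M. \tag{4}
$$

Indeed, take any $y\in(\delta,\Delta)$ and $\theta=1/2$. A sequence of violating points tending to infinity would contradict the first limit in (3).

**Proposition 2.** *Under (A1) and (4), $p(x)\le\theta^{(|x|-M)/y}\max_{|z|\le M}p(z)$ for all $x$.*

*Proof.* Start at $x$, and move to a maximising point in (4) for as long as the current point lies outside the ball $\{|z|\le M\}$. Each move multiplies $p$ by at least $1/\theta$. The path stays in the cube $\{|z|_\infty\le|x|_\infty\vee y\}$, on which $p$ is bounded, so it must reach the ball. This takes at least $(|x|-M)/y$ moves. □

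### 2.2. The main theorem

For $0<s<1$, put $\kappa(s):=s(1-s)^{1/s-1}$.

**Theorem 3** (FMRR, Theorem 4). *Suppose that (A1), (A2) and (A3) hold and that $s\in(0,1)$ satisfies*

$$
(d-2\xi)\,\kappa(s)<\xi. \tag{5}
$$

*Put $V:=p^{-s}$. Then, for some $\lambda\in(0,1)$, $b<\infty$ and small set $C$,*

$$
PV\le\lambda V+b\mathbf 1_C\qquad\text{on }\mathbb R^d. \tag{6}
$$

*Moreover, $\inf V>0$ and $P$ is $V$-uniformly ergodic.*

FMRR write $r(s)=1+\kappa(s)$, so (5) is exactly their condition $r(s)<1+\xi/(d-2\xi)$.

*Proof. Step 1: the drift inequality.* By (1),

$$
\frac{PV(x)}{V(x)}=1+\mathbb E\,g\big(\rho(x,Z)\big),\qquad g(u):=(1\wedge u)(u^{-s}-1).
$$

We have $g(0+)=0$ and $g(\infty)=-1$. Also $g\le\kappa:=\kappa(s)$, because $g\le0$ on $[1,\infty)$, while on $(0,1]$ the concave function $g(u)=u^{1-s}-u$ has its maximum $\kappa$ at $u=(1-s)^{1/s}$.

Choose $(x^j)$ tending to infinity along which $PV/V$ converges to $\ell:=\limsup_{|x|\to\infty}PV(x)/V(x)$. After passing to a subsequence, (3) holds and $v:=\operatorname{sign}(x^j_i)e_i$ does not depend on $j$. Consider the nonnegative random variables

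$$
G_j:=\kappa-g\big(\rho(x^j,Z)\big).
$$

By (3), they tend to $\kappa$ on the event $\{Z\in(\delta,\Delta)v\}$ and to $\kappa+1$ on the event $\{-Z\in(\delta,\Delta)v\}$. These events are disjoint, and each has probability at least $\xi/d$. Fatou's lemma gives

$$
1+\kappa-\ell=\lim_j\mathbb E\,G_j\ge(2\kappa+1)\,\frac{\xi}{d}. \tag{7}
$$

The right side exceeds $\kappa$ by (5), so $\ell<1$. Take $\lambda\in(\ell,1)$, a closed ball $C$ outside which $PV\le\lambda V$, and $b:=(1+\kappa)\max_CV$. Then (6) holds, and $C$ is small by Proposition 1.

*Step 2: convergence.* By Proposition 2, $V(x)\to\infty$ as $|x|\to\infty$, and $\inf V>0$. Put $B:=b/(1-\lambda)$. Iterating (6) gives $P^nV\le\lambda^nV+B$. By invariance and Jensen's inequality, $\pi(V\wedge t)\le\pi\big((\lambda^nV+B)\wedge t\big)$ for $t>0$. Letting $n\to\infty$ and then $t\to\infty$ gives $\pi(V)\le B$.

Let $L:=8B/(1-\lambda)$. The set $\{V\le L\}$ is bounded, hence small, say with parameters $m,\varepsilon,\nu$. The norm $\|P^m(x,\cdot)-\varepsilon\nu\|_1$ equals $1-\varepsilon$ on this set and is at most $1+\varepsilon$ elsewhere. It is therefore at most $1-\varepsilon+2\varepsilon V(x)/L$ everywhere.

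Let $\sigma$ be a signed measure of total mass zero with $\|\sigma\|_V<\infty$. Since $\sigma P^m=\int\sigma(dx)\,(P^m(x,\cdot)-\varepsilon\nu)$ and $P^mV\le\lambda V+B$,

$$
\|\sigma P^m\|_1\le(1-\varepsilon)\|\sigma\|_1+\frac{2\varepsilon}{L}\|\sigma\|_V,
\qquad
\|\sigma P^m\|_V\le\lambda\|\sigma\|_V+B\|\sigma\|_1 .
$$

Thus $N(\sigma):=\|\sigma\|_V+(2B/\varepsilon)\|\sigma\|_1$ satisfies

$$
N(\sigma P^m)\le\beta N(\sigma),\qquad \beta:=\max\Big\{\frac{1+\lambda}2,\ 1-\frac\varepsilon2\Big\}<1.
$$

Write $n=km+l$ with $0\le l<m$, and apply this $k$ times, starting from $\sigma=P^l(x,\cdot)-\pi$. We obtain

$$
\|P^n(x,\cdot)-\pi\|_V\le\beta^{\lfloor n/m\rfloor}\big(V(x)+2B+4B/\varepsilon\big).
$$

Since $\inf V>0$, this proves (2). Irreducibility was shown in Proposition 1. □

**Remark 1.** Inequality (7) reads $\ell\le(1-2\xi/d)\,r(s)+\xi/d$, which is the bound in Remark 3 of FMRR. The shorter argument therefore loses nothing in the drift constant.

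**Remark 2.** The quantity $1+g(\rho)$ is the integrand used by FMRR, and the bound $g\le\kappa$ is the calculation behind their Proposition 3, which they take from Roberts and Rosenthal (1998). The pair of linear inequalities in Step 2 follows the alternative proof of Theorem 3.2 in Cañizo and Mischler (2021).

**Remark 3.** A reader willing to quote the same general results as FMRR can omit Step 2. Those results require $V$ to be bounded away from zero, that is, $p$ to be bounded. FMRR leave this implicit, and Proposition 2 supplies it.

## 3. Geometric ergodicity for exponential tails

The same proof applies when moves towards the origin increase the density by a fixed exponential factor.

**(A3′)** There are $\alpha>0$ and $0\le\delta<\Delta\le\infty$ such that every sequence tending to infinity has a subsequence $(x^j)$ for which, for some $i$ and all $y\in(\delta,\Delta)$,

$$
\limsup_j\frac{p(x^j)}{p(x^j-\operatorname{sign}(x^j_i)\,ye_i)}\le e^{-\alpha y}.
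$$

**Theorem 4.** *Suppose that (A1), (A2) and (A3′) hold and that*

$$
\min_i\int_\delta^\Delta y\,q_i(y)\,dy>\frac{d}{\alpha e}. \tag{8}
$$

*Then the conclusions of Theorem 3 hold for $V=p^{-s}$, for all sufficiently small $s>0$.*

*Proof.* For $s\in(0,1)$, define $\ell$, $(x^j)$, $v$ and $G_j$ as in Step 1, using (A3′) to extract the subsequence. If $Z=-yv$ with $y\in(\delta,\Delta)$, then $\liminf_j\rho(x^j,Z)\ge e^{\alpha y}>1$. As $g(u)=u^{-s}-1$ for $u\ge1$, we get $\liminf_jG_j\ge1-e^{-\alpha sy}$. Fatou's lemma now gives

$$
\frac{\ell-1}{s}\le\frac{\kappa(s)}s-\frac1d\,\min_i\int_\delta^\Delta\frac{1-e^{-\alpha sy}}{s}\,q_i(y)\,dy .
$$

As $s\downarrow0$, we have $\kappa(s)/s\to1/e$ and $(1-e^{-\alpha sy})/s\uparrow\alpha y$. By monotone convergence and (8), the right side is negative for all small $s$. For these $s$, (6) follows as before.

Condition (4) holds for any $y\in(\delta,\Delta)$ and $\theta\in(e^{-\alpha y},1)$, with $M$ large, since a sequence of violating points tending to infinity would contradict (A3′). So Proposition 2 and Step 2 apply unchanged. □

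**Remark 4.** Theorem 4 contains Theorem 6 of FMRR. That result also assumes $\delta\ge1/\alpha$ and a matching bound for outward moves, and it requires the left side of (8) to be at least $d/(\alpha(e-1))$.

**Remark 5.** FMRR observe in their Section 3.3 that exponential moments are not an evident consequence of their tail condition. Proposition 2 shows directly that, under (A1) and (A3′), the density decays exponentially in $|x|$.
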